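# Asymptotically Sharp Adjusted Scarf Bounds for Convex Losses of Many Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scarf's mean-variance bound is the expected loss function of a Student's $t$-distribution with two degrees of freedom. This one distribution therefore bounds every convex cost of a single demand. Merzifonluoğlu and Geunes tighten the bound by multiplying the variance by a factor $\kappa\le1$. We ask which distribution plays this role for $n$ demands, and how much of the adjustment survives. We assume a known mean and covariance matrix, an unrestricted range, and that every linear combination of the demands obeys the adjusted bound with a fixed $\kappa$.

As $n\to\infty$, we identify a distribution that bounds all convex costs and whose direction-averaged loss function is asymptotically the smallest possible. Its scale is $\sqrt{n/(2\ln n)}$. For $\kappa\ge2/\pi$, its standardized loss function is a running average of the normal loss function. The multivariate $t$-distribution requires the variance factor $(c(\kappa)+o(1))\,n/\ln n$, where $c(\kappa)$ is explicit. It equals $1/\pi$ exactly when $\kappa\ge2/\pi$, and it is proportional to $\kappa$ when $\kappa\le0.4049$. Adjustments such as $0.75$ or $0.663$ thus bring no first-order gain in high dimension.

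**Keywords:** Distributionally robust optimization; Mean-covariance ambiguity; Convex order; Multivariate $t$-distribution; Scarf's model.

## 1 Introduction

Consider a demand $X$, standardized to mean 0 and variance 1, with expected loss function $E[(X-z)^+]$. Scarf [13] showed that this function never exceeds $L^1(z)$, where
$$L^\kappa(z)=\tfrac12\left(\sqrt{\kappa+z^2}-z\right).$$
The bound $L^1$ is itself the loss function of a scaled $t$-distribution with two degrees of freedom [12, Theorem 1.10.7]. A decision maker can therefore replace the entire ambiguity set by one distribution and obtain a safe estimate of any convex cost. Merzifonluoğlu and Geunes [10] observed that many demand distributions satisfy the smaller bound $L^\kappa$, which amounts to shrinking this $t$-distribution. They obtain $\kappa=2/\pi$ for normal demand and report $\kappa=0.75$ and $\kappa=0.663$ for two mixture families.

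A single safe distribution would be especially useful for several demands. Substitution and transshipment produce convex costs that do not separate by item, and two-stage distributionally robust (DR) problems with mean-covariance information on demand are NP-hard in general [2]. The multivariate $t$-distribution is the obvious candidate, because it reproduces Scarf's bound for every linear combination of demands. It turns out to fail already for two demands. This leads to our question: by how much must its scale be adjusted upward, and does a valid downward adjustment in every direction reduce that amount?

Mao, Wang and Wu [9] develop the replacement of an ambiguity set by one dominating distribution. Their theory is univariate, with a preliminary discussion of the multivariate case. In several dimensions, comparing all linear combinations does not suffice to compare all convex costs (see Guéant [5]). Van Handel [15] proved that sub-Gaussian vectors are dominated by a dimension-free multiple of a normal vector. The closest work is that of Khribch and Chérief-Abdellatif [8]. Under Bernstein moment conditions, they place the required multiple of a Laplace vector between the orders $n^{1/4}$ and $n$. A geometric relative of our problem is Schmuckenschläger's theorem [14] that the regular simplex has the least mean width among convex bodies whose smallest enclosing ellipsoid is the unit ball. That theorem concerns positively homogeneous costs in a special position. We know of no earlier determination of the order or the constant for general convex costs under covariance information.

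Our contributions, all for fixed $\kappa$ and $n\to\infty$, are: (I) an explicit distribution that bounds every convex cost over the ambiguity set; (II) a matching lower bound on the direction-averaged loss function of any distribution with this property; and (III) the sharp leading constant for the multivariate $t$-distribution, for every $\kappa\in(0,1]$.

Section 2 states the problem and gives bounds in a fixed dimension. Section 3 introduces the limiting standardized loss functions, and Section 4 contains the main results. Section 5 discusses multi-item newsvendor models, and Section 6 concludes. Proofs are in the appendix.

## 2 DR Loss Functions for Several Demands

We write $\phi$, $\bar\Phi$ and $L_N$ for the standard normal density, survival function and loss function, and $|\cdot|$ for the Euclidean norm. The vector $G$ is standard normal in $\mathbb R^n$. The variable $R$ is independent of $G$ and has density $re^{-r^2/2}$ on $(0,\infty)$. Then
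$$T=G/R$$
is a multivariate $t$ vector with two degrees of freedom, and $\sqrt\kappa\,w\cdot T$ has loss function $L^\kappa$ for every unit vector $w$.

### 2.1 Ambiguity Sets and Bounding Distributions

For $0<\kappa\le1$, let $\mathcal D_n(\kappa)$ be the set of random vectors $X$ in $\mathbb R^n$ with mean 0 and covariance $I$ such that
$$E[(w\cdot X-z)^+]\le L^\kappa(z)\qquad\text{for all } |w|=1 \text{ and } z\in\mathbb R. \tag{1}$$
For $\kappa=1$, condition (1) is automatic, so $\mathcal D_n(1)$ is the usual mean-covariance ambiguity set. A general mean $\mu$ and nonsingular covariance $\Sigma$ are handled by the map $x\mapsto\mu+\Sigma^{1/2}x$.

For integrable vectors, $X\le_{cx}Y$ means that $E[C(X)]\le E[C(Y)]$ for every convex $C:\mathbb R^n\to\mathbb R$. By monotone approximation, it suffices to check Lipschitz $C$. We say that $Y$ **bounds** $\mathcal D_n(\kappa)$ if $X\le_{cx}Y$ for all $X\in\mathcal D_n(\kappa)$. The variance factor needed by the $t$-distribution is
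$$K_n(\kappa)=\min\{K\ge0:\ \sqrt K\,T\text{ bounds }\mathcal D_n(\kappa)\}.$$

For an integrable real variable $Y$ and $p\in[0,1]$, define
$$M_Y(p)=\int_{1-p}^1F_Y^{-1}(u)\,du=\max\{E[Yf]:0\le f\le1,\ E[f]=p\}.$$
This quantity is subadditive in $Y$. It is dual to the loss function:
$$E[(Y-z)^+]=\max_p\{M_Y(p)-zp\},\qquad M_Y(p)=\inf_z\{E[(Y-z)^+]+zp\}. \tag{2}$$
For centered $Y$, put
$$\nu(Y)=\sup_{0<p<1}\frac{M_Y(p)}{\sqrt{p(1-p)}}.$$
Since $M_{T_1}(p)=\sqrt{p(1-p)}$, the loss function of $Y$ lies below $L^\kappa$ if and only if $\nu(Y)^2\le\kappa$. Thus, for unit variance, $\nu(Y)^2$ is the optimal adjustment parameter of [10]. The functional $\nu$ is subadditive and is at most the standard deviation.

We use three elementary comparison rules.

**Lemma 2.1** *All variables below are integrable.*

*(a) If $S,S'\ge0$ are independent of $G$ and $M_S\le M_{S'}$, then $SG\le_{cx}S'G$.*

*(b) If $Y_1\le_{cx}b_1W$ and $Y_2\le_{cx}b_2W$ with $b_1,b_2>0$, then $Y_1+Y_2\le_{cx}(b_1+b_2)W$, whatever the dependence between $Y_1$ and $Y_2$.*

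*(c) If $Y$ is centered, $Y'$ is a copy of $Y$, and $Y,Y',G$ are independent, then $Y\le_{cx}\sqrt{\pi/2}\,|Y-Y'|\,G$.*

To apply rule (a) to $T$, we need the function
$$J(p)=M_{1/R}(p)=\int_0^{\sqrt{-2\ln(1-p)}}e^{-r^2/2}\,dr.$$

**Lemma 2.2** *Let $\beta=1-\pi/4$. Then $J(1)^2=\pi/2$, and for $0\le p\le1$,*
$$\tfrac\pi2\,p\le2p(1-\beta p)\le J(p)^2\le2p.$$

### 2.2 Bounds in a Fixed Dimension

Let $m_j$ denote the expected maximum of $j$ independent standard normal variables.

**Proposition 2.3** *For every $n\ge1$,*
$$\frac{2n^2}{\pi(n+1)\,m_{n+1}^2}\le K_n(1)\le2n.$$

The lower bound is $32/27$ for $n=2$, so the unadjusted bivariate $t$-distribution is not a valid bound. It is about $2.18$ for $n=9$ and $9.92$ for $n=99$. Its proof uses the regular simplex, as Zhang [17] does in the sub-Gaussian setting, and an average over rotations, as in [8].

## 3 Standardized Loss Functions

For $0\le p\le1$, define
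$$k(p)=\max_{x\ge0}\frac{\phi(x)^2}{\bar\Phi(x)\,(1-p\bar\Phi(x))},\qquad H_\kappa(p)=\sqrt{p\,\min\{1,\kappa/k(p)\}}. \tag{3}$$
The next lemma identifies $k(p)$ as the optimal adjustment parameter of a variable that is normal with probability $p$ and zero otherwise.

**Lemma 3.1** *If $\xi$ is Bernoulli$(p)$ and independent of $G_1$, then $\nu(\xi G_1)^2=p\,k(p)$. The function $k$ is continuous and nondecreasing, with*
$$k(0)=\gamma:=\max_{x\ge0}\frac{\phi(x)^2}{\bar\Phi(x)}=0.4049\ldots,\qquad k(1)=\frac2\pi,\qquad k(p)\ge\frac{\gamma}{1-\beta p}.$$
*The function $H_\kappa$ is continuous, concave and nondecreasing, and $\sqrt{\kappa p}\le H_\kappa(p)\le\sqrt p$.*

The maximization that defines $\gamma$ also underlies the classical "27 percent rule" (see Mosteller [11]). The role of $H_\kappa$ is to control the length of the demand vector.

**Lemma 3.2** *Every $X\in\mathcal D_n(\kappa)$ satisfies $M_{|X|}(p)\le\sqrt n\,H_\kappa(p)$ for all $p\in[0,1]$.*

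Let $U$ be uniform on $(0,1)$ and independent of $G$. Set
$$S_\kappa=H_\kappa'(U),\qquad W_\kappa=S_\kappa G,\qquad L_*^\kappa(z)=E[(S_\kappa G_1-z)^+].$$
Then $M_{S_\kappa}=H_\kappa$, and $L_*^\kappa$ does not depend on $n$. When $\kappa\ge2/\pi$, we have $H_\kappa(p)=\sqrt p$. Conditioning on $\sqrt U$ then gives
$$W_\kappa=\frac{G}{2\sqrt U},\qquad L_*^\kappa(z)=\int_0^1L_N(2zy)\,dy. \tag{4}$$

## 4 Adjusted DR Loss Functions in High Dimension

In this section $\kappa\in(0,1]$ is fixed, and
$$a_n=\sqrt{\frac{n}{2\ln n}}.$$

### 4.1 Upper Bounds

The logarithmic gain over the factor $2n$ in Proposition 2.3 comes from a coupling. A random direction that is well spread out can be planted in a normal vector, with a large conditional mean, while the distribution of that vector stays exactly normal. The variance computation in the proof is the second moment method of Gaussian signal detection (see Ingster and Suslina [7]).

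**Lemma 4.1** *Let $\theta$ be a random unit vector with $E[\theta\theta^\top]\preceq I/m$. Let $u\ge1$, $q=\bar\Phi(u)$ and $\lambda=\phi(u)/q$. Then $\theta$ can be coupled with a standard normal vector $G$ so that*
$$\left(E\left|\lambda^{-1}E[G\mid\theta]-\theta\right|^2\right)^{1/2}\le4(mq)^{-1/8}.$$

We apply this lemma separately at each magnitude of $|X|$. A magnitude that carries much variance must have well-spread directions. The other magnitudes may together carry almost all of the variance. However, they are spread over so many scales that a small multiple of the heavy-tailed vector $W_\kappa$ bounds them all at once.

**Theorem 4.2 (Upper Bound)** *There is a sequence $\varepsilon_n=O(\ln\ln n/\ln n)$ such that $(1+\varepsilon_n)\,a_nW_\kappa$ bounds $\mathcal D_n(\kappa)$ for all sufficiently large $n$.*

### 4.2 Lower Bounds

We next show that any bounding distribution must be asymptotically as large as $a_nW_\kappa$, first in length and then in its loss function. The test costs have the form $(\max_iu_i\cdot x-Q)^+$, which is the shortage at the busiest of several linear loads.

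**Lemma 4.3** *Suppose that $Y_n$ bounds $\mathcal D_n(\kappa)$, and let $\sigma_n=|Y_n|/(a_n\sqrt n)$. Along any sequence $n\to\infty$ on which $E[\sigma_n]$ is bounded,*
$$\liminf E[(\sigma_n-t)^+]\ge E[(S_\kappa-t)^+]\qquad\text{for every } t\ge0.$$

**Theorem 4.4 (Lower Bound)** *Suppose that $Y_n$ bounds $\mathcal D_n(\kappa)$, and let $\Theta$ be an independent uniformly distributed unit vector. For every $z\in\mathbb R$,*
$$\liminf_{n\to\infty}E\left[\left(\frac{\Theta\cdot Y_n}{a_n}-z\right)^+\right]\ge L_*^\kappa(z).$$

No symmetry or parametric form is assumed for $Y_n$. The vectors in Theorem 4.2 attain this limit for every $z$ and in every direction. In this sense, $L_*^\kappa$ at scale $a_n$ is the high-dimensional counterpart of the adjusted Scarf function $L^\kappa$.

### 4.3 Optimal Parameter Selection

We can now answer the question for the $t$-distribution.

**Theorem 4.5** *For each fixed $\kappa\in(0,1]$,*
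$$\lim_{n\to\infty}\frac{\ln n}{n}K_n(\kappa)=c(\kappa):=\sup_{0<p\le1}\frac{H_\kappa(p)^2}{2J(p)^2}.$$
*The constant $c(\kappa)$ satisfies the relations in Table 1. Moreover,*
$$K_n(1)=\frac{n}{\pi\ln n}\left(1+O\!\left(\frac{\ln\ln n}{\ln n}\right)\right).$$

| Range for $\kappa$ | Leading constant |
|---|---|
| $0<\kappa\le\gamma$ | $c(\kappa)=\kappa/(4\gamma)$ |
| $\gamma<\kappa<2/\pi$ | $1/4\le c(\kappa)<1/\pi$ |
| $2/\pi\le\kappa\le1$ | $c(\kappa)=1/\pi$ |

Table 1: The constant in $K_n(\kappa)\sim c(\kappa)\,n/\ln n$.

A univariate adjustment therefore reduces the leading constant if and only if it is below the normal value $2/\pi$. This conclusion concerns the information in (1) alone, and a joint shape assumption can do much more. For example, Lemmas 2.1(a) and 2.2 show that $\sqrt{2/\pi}\,T$ bounds every normal scale mixture $SG$ with $E[S^2]=1$, in every dimension.

For $\kappa\ge2/\pi$, the best valid $t$-distribution has the limiting loss function $L^{2/\pi}$ in units of $a_n$. This agrees with the optimal function (4) at $z=0$, where both equal $1/\sqrt{2\pi}$. As $z\to\infty$, the two behave like $1/(2\pi z)$ and $1/(8z)$. The $t$-distribution is thus asymptotically optimal at the mean, and too large by the factor $4/\pi$ in the far tail.

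## 5 DR Newsvendor Problem with Several Items

Suppose that a firm chooses a vector $Q$ of order quantities, observes demand, and then incurs a recourse cost that is convex in demand. Linear programming models of substitution and transshipment have this form. If $Y$ bounds $\mathcal D_n(\kappa)$, an ordinary stochastic program with demand $\mu+\Sigma^{1/2}Y$ gives an upper bound on the DR cost of every $Q$.

When the recourse cost is a sum of convex functions of linear combinations of demand, (1) shows that $\sqrt\kappa\,T$ is already safe. The inflation in Theorem 4.5 is the price of covering all convex costs with one distribution.

Our results also determine how far a normal approximation can underestimate a cost that scales linearly with the forecast error. Examples include rebalancing costs when the order equals mean demand.

**Corollary 5.1** *Fix $\kappa\in(0,1]$. Let $C$ range over the nonzero, nonnegative, convex functions on $\mathbb R^n$ that are positively homogeneous of degree one. As $n\to\infty$,*
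$$\sup_C\ \sup_{X\in\mathcal D_n(\kappa)}\frac{E[C(X)]}{E[C(G)]}=(1+o(1))\,\min\left\{1,\sqrt{\frac{\pi\kappa}2}\right\}\sqrt{\frac n{2\ln n}}.$$

## 6 Conclusion

One distribution can still replace a mean-covariance ambiguity set when there are many demands, but its scale must grow like $\sqrt{n/\ln n}$. We determined the best limiting loss function, the sharp constant for the $t$-distribution, and the threshold $2/\pi$ below which a univariate adjustment helps to first order.

These results are asymptotic. The error terms in our upper bound are too large to be useful at small $n$, and we have not determined $K_n(1)$ for any fixed $n\ge2$. We conjecture that the lower bound in Proposition 2.3 is exact, so that $K_2(1)=32/27$. Nonnegative demands and bounded ranges also remain open.

## A Appendix

We write $\|Y\|_2=(E|Y|^2)^{1/2}$. By the Cauchy–Schwarz inequality, $M_{|Y|}(p)\le\|Y\|_2\sqrt p$.

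The set $\mathcal D_n(\kappa)$ is invariant under orthogonal maps. If $Y$ bounds it, then so does every orthogonal image of $Y$. Averaging over these images shows that
$$|Y|\,\Theta\ \text{ bounds }\ \mathcal D_n(\kappa), \tag{A.1}$$
where $\Theta$ is a uniform unit vector independent of $Y$.

### A.1 Proof of Lemma 2.1

(a) For convex Lipschitz $C$, the function $s\mapsto E[C(sG)]$ is convex and even, hence nondecreasing on $[0,\infty)$. On this half-line it is a constant plus a nonnegative mixture of the functions $(s-t)^+$, $t\ge0$. The claim follows from (2).

(b) Let $b=b_1+b_2$. Convexity gives $C(Y_1+Y_2)\le\sum_i(b_i/b)\,C(bY_i/b_i)$, and $E[C(bY_i/b_i)]\le E[C(bW)]$.

(c) Let $D=Y-Y'$. Jensen's inequality gives $Y\le_{cx}D$. Given $D\ne0$, the sign $\epsilon$ of $D\cdot G$ is uniform on $\{-1,1\}$, and
$$E\left[\sqrt{\pi/2}\,|D|\,G\ \middle|\ D,\epsilon\right]=\epsilon D.$$
Since $D$ is symmetric, $\epsilon D$ has the distribution of $D$. A second application of Jensen's inequality completes the proof. ∎

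### A.2 Proof of Lemma 2.2

Write $J(p)^2$ as an integral over a square and pass to polar coordinates:
$$J(p)^2=2\int_0^{\pi/4}\left(1-(1-p)^{\sec^2t}\right)dt.$$
In particular, $J(1)^2=\pi/2$. For $1\le a\le2$, Bernoulli's inequalities give
$$1-ap\le(1-p)^a\le(1-p)(1-(a-1)p)=1-ap+(a-1)p^2.$$
Take $a=\sec^2t$ and integrate, using $\int_0^{\pi/4}\sec^2t\,dt=1$. This gives $2p(1-\beta p)\le J(p)^2\le2p$. Finally, $1-\beta p\ge\pi/4$. ∎

### A.3 Proof of Proposition 2.3

Let $X\in\mathcal D_n(1)$, let $X'$ be an independent copy, and put $S=\sqrt{\pi/2}\,|X-X'|$. Then $M_S(p)\le\sqrt{\pi np}\le\sqrt{2n}\,J(p)$. Lemma 2.1(c) and (a) give $X\le_{cx}\sqrt{2n}\,T$.

For the lower bound, let $u_0,\dots,u_n$ be the unit vertices of a centered regular simplex. Let $X$ be uniform on the points $\sqrt n\,u_i$, so that $X\in\mathcal D_n(1)$. For $C(x)=\max_iu_i\cdot x$, we have $C(X)=\sqrt n$.

The vector $(u_i\cdot G)_i$ has the distribution of $\sqrt{(n+1)/n}\,(g_i-\bar g)_i$, where $g_0,\dots,g_n$ are independent standard normal variables with average $\bar g$. Since $E[1/R]=\sqrt{\pi/2}$,
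$$E[C(T)]=\sqrt{\pi/2}\,\sqrt{(n+1)/n}\;m_{n+1}.$$
The requirement $\sqrt K\,E[C(T)]\ge\sqrt n$ gives the stated bound. ∎

### A.4 Proof of Lemma 3.1

Let $p>0$. For $r=p\bar\Phi(x)$ with $x\ge0$, we have $M_{\xi G_1}(r)=p\phi(x)$. The function $M_{\xi G_1}$ is constant on $[p/2,1/2]$ and symmetric about $1/2$. The supremum defining $\nu(\xi G_1)$ can therefore be restricted to $r\le p/2$, which gives $\nu(\xi G_1)^2=p\,k(p)$.

The function $k$ is nondecreasing by (3). It is continuous because the factor $1-p\bar\Phi(x)$ lies in $[1/2,1]$ and is Lipschitz in $p$, uniformly in $x$.

Taking $x=0$ gives $k(1)\ge2/\pi$. Conversely, $\sqrt{\pi/2}\,G_1=E[T_1\mid G_1]\le_{cx}T_1$, so $k(1)=\nu(G_1)^2\le2/\pi$. In particular $k\le1$, which yields the two bounds on $H_\kappa$.

The logarithmic derivative of $\phi^2/\bar\Phi$ is $\phi(x)/\bar\Phi(x)-2x$. It is strictly decreasing, because the normal mean residual life $\phi(x)/\bar\Phi(x)-x$ is decreasing. It is positive at 0. It is negative at $0.7$, where $\phi<0.313$ and $\bar\Phi>0.241$. The maximizer $x_0\approx0.612$ therefore satisfies $\bar\Phi(x_0)>0.241>\beta$. Taking $x=x_0$ in (3) gives $k(p)\ge\gamma/(1-\beta p)$.

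Finally,
$$\sqrt{p/k(p)}=\min_{x\ge0}\frac{\sqrt{p\bar\Phi(x)(1-p\bar\Phi(x))}}{\phi(x)}. \tag{A.2}$$
Each function in this minimum is concave in $p$. Each is also nondecreasing, since $p\bar\Phi(x)\le1/2$. Hence $H_\kappa(p)=\min\{\sqrt p,\sqrt{\kappa p/k(p)}\}$ has both properties. ∎

### A.5 Proof of Lemma 3.2

The bound $M_{|X|}(p)\le\sqrt{np}$ follows from $E|X|^2=n$.

Write $X=|X|\theta$ with $|\theta|=1$. Let $0\le f\le1$ have mean $p$, let $G$ be independent of $(X,\theta,f)$, and fix $x\ge0$. Put
$$f'=f\,\mathbf 1\{\theta\cdot G>x\},\qquad r=E[f'\mid G],$$
so that $E[r]=p\bar\Phi(x)$. Condition (1), applied in the direction of $G$, gives
$$E[(G\cdot X)f'\mid G]\le|G|\sqrt{\kappa\,r(1-r)}.$$
The left side has expectation $\phi(x)E[|X|f]$. By the Cauchy–Schwarz and Jensen inequalities, the right side has expectation at most
$$\sqrt{\kappa n\;p\bar\Phi(x)(1-p\bar\Phi(x))}.$$
Maximize over $f$, minimize over $x$, and use (A.2) to obtain $M_{|X|}(p)\le\sqrt{\kappa np/k(p)}$. ∎

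### A.6 Proof of Lemma 4.1

Given $\theta$, draw $A$ from the standard normal distribution conditioned on $\theta\cdot A>u$. Then
$$E[A\mid\theta]=\lambda\theta,\qquad E[AA^\top\mid\theta]=I+u\lambda\,\theta\theta^\top\preceq2\lambda^2I, \tag{A.3}$$
where we used $\lambda\ge u\ge1$. The unconditional density of $A$ with respect to the standard normal distribution is $\psi(g)=P(\theta\cdot g>u)/q$.

*Step 1: $A$ is nearly normal.* Let $\theta'$ be an independent copy of $\theta$, and put $r=\theta\cdot\theta'$. The hypothesis gives $E[r]=|E[\theta]|^2\le1/m$ and $E[r^2]\le1/m$. Since $|r|\le1$, we have $|E[r^j]|\le1/m$ for all $j\ge1$.

Let $\alpha_j$ be the coefficients of $\mathbf 1_{(u,\infty)}$ in the orthonormal Hermite basis, so that $\alpha_0=q$ and $\sum_j\alpha_j^2=q$. Two jointly normal standard variables with correlation $r$ both exceed $u$ with probability $\sum_j\alpha_j^2r^j$. Hence
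$$\operatorname{Var}\psi(G)=q^{-2}\sum_{j\ge1}\alpha_j^2E[r^j]\le\frac1{mq}.$$
Since $E[\psi(G)]=1$, it follows that
$$\delta:=E[(\psi(G)-1)^+]=E[(1-\psi(G))^+]\le\min\{1,(mq)^{-1/2}\}.$$
If $\delta=0$, take $G=A$. Assume from now on that $\delta>0$.

*Step 2: correction to exact normality.* We use the standard maximal coupling [6]. Keep $A$ with probability $\min\{1,1/\psi(A)\}$. The event $F$ that it is rejected has probability $\delta$. On $F$, replace $A$ by an independent vector $B$ with density $(1-\psi)^+/\delta$ relative to the standard normal distribution. The resulting vector $G$ has relative density $\min\{\psi,1\}+(1-\psi)^+=1$, so it is standard normal. Moreover,
$$E[G\mid\theta]-\lambda\theta=P(F\mid\theta)\,E[B]-E[A\mathbf 1_F\mid\theta].$$

*Step 3: size of the error.* For $b=E[B]$, Jensen's inequality gives
$$e^{|b|^2}\le E[e^{b\cdot B}]\le\delta^{-1}e^{|b|^2/2}.$$
Thus $|b|^2\le2\ln(1/\delta)\le4\delta^{-1/2}$. Since $\|P(F\mid\theta)\|_2\le\sqrt\delta$, the first error term has $L^2$ norm at most $2\delta^{1/4}$.

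By (A.3) and the Cauchy–Schwarz inequality in each direction,
$$|E[A\mathbf 1_F\mid\theta]|^2\le2\lambda^2P(F\mid\theta).$$
The second error term therefore has $L^2$ norm at most $\lambda\sqrt{2\delta}$. The sum of the two bounds is at most $4\lambda\delta^{1/4}\le4\lambda(mq)^{-1/8}$. ∎

### A.7 Proof of Theorem 4.2

Set
$$\eta=(\ln n)^{-2},\qquad m=\eta^3n,\qquad q=\eta^{-11}/n.$$
Take $n$ large enough that $\eta\le1$ and $q\le\bar\Phi(1)$. Define $u$ by $\bar\Phi(u)=q$, and let $\lambda=\phi(u)/q$. Since $mq=\eta^{-8}$, the error bound in Lemma 4.1 equals $4\eta$.

Let $X=|X|\theta\in\mathcal D_n(\kappa)$, with $|\theta|=1$. Let $D$ be $|X|$ rounded down to the grid $d_j=(1+\eta)^j$, $j\in\mathbb Z$, with $D=0$ when $X=0$. Then
$$\|X-D\theta\|_2\le\eta\sqrt n. \tag{A.4}$$
Call $d_j$ *heavy* if $d_j^2P(D=d_j)\ge m$. Let $\Omega$ be the event that $D$ takes a heavy value.

*Step 1: the values that are not heavy.* For $t>0$,
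$$P(D\mathbf 1_{\Omega^c}>t)\le\sum_{d_j>t}\frac m{d_j^2}\le\frac m{t^2}\cdot\frac{1+\eta}\eta\le\frac{2\eta^2n}{t^2}.$$
Integrating the resulting bound on the quantile function gives
$$M_{D\mathbf 1_{\Omega^c}}(p)\le2\sqrt2\,\eta\sqrt{np}. \tag{A.5}$$

*Step 2: the heavy values.* If $d_j$ is heavy, then
$$m\,E[\theta\theta^\top\mid D=d_j]\preceq E[D^2\theta\theta^\top\mathbf 1\{D=d_j\}]\preceq E[XX^\top]=I.$$
Apply Lemma 4.1 conditionally on each heavy value. On $\Omega^c$, draw $G$ independently. The vector $G$ is standard normal given $D$, so it is independent of $D$. Put
$$S=D\mathbf 1_\Omega/\lambda,\qquad V=E[SG\mid D,\theta].$$
Then $V$ is centered. Summing the squared error bounds over the heavy values, and using $E[D^2]\le n$, gives
$$\|V-D\theta\mathbf 1_\Omega\|_2\le4\eta\sqrt n. \tag{A.6}$$
Since $S\le|X|/\lambda$, Lemma 3.2 gives $M_S\le(\sqrt n/\lambda)H_\kappa$. By Jensen's inequality and Lemma 2.1(a),
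$$V\le_{cx}SG\le_{cx}(\sqrt n/\lambda)\,W_\kappa.$$

*Step 3: the remainder.* The vector
$$Y=X-V=(X-D\theta)+D\theta\mathbf 1_{\Omega^c}+(D\theta\mathbf 1_\Omega-V)$$
is centered. By (A.4)–(A.6), $M_{|Y|}(p)\le(5+2\sqrt2)\,\eta\sqrt{np}$. For an independent copy $Y'$, the bound $H_\kappa(p)\ge\sqrt{\kappa p}$ gives
$$M_{\sqrt{\pi/2}\,|Y-Y'|}(p)\le\sqrt{2\pi}\,M_{|Y|}(p)\le20\,\eta\sqrt{n/\kappa}\;H_\kappa(p).$$
Lemma 2.1(c) and (a) yield $Y\le_{cx}20\,\eta\sqrt{n/\kappa}\,W_\kappa$. Lemma 2.1(b) and $\lambda\ge u$ now give
$$X\le_{cx}\sqrt n\left(\frac1u+\frac{20\eta}{\sqrt\kappa}\right)W_\kappa.$$
Since $\bar\Phi(u)=(\ln n)^{22}/n$, we have $u^2=2\ln n-O(\ln\ln n)$. The coefficient of $W_\kappa$ is therefore $a_n(1+O(\ln\ln n/\ln n))$, and it does not depend on $X$. ∎

### A.8 Proof of Lemma 4.3

*Step 1: a small point set with nearly normal projections.* Let $N=\lceil n\ln n\rceil$, and let $\Gamma$ be an $N\times n$ matrix of independent standard normal entries. For $y\in\mathbb R^N$, let $\Delta(y)$ be the quadratic Wasserstein distance between the empirical distribution of its coordinates and the standard normal distribution.

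The function $\Delta$ is $N^{-1/2}$-Lipschitz. For a unit vector $w$, the number $e_N=E[\Delta(\Gamma w)]$ depends only on $N$. It tends to 0, since empirical measures of a law with finite second moment converge in mean in this distance [3].

We use three standard facts [4, 16]:

- For $0<\delta<1$, the unit sphere has a $\delta$-net with at most $(3/\delta)^n$ points.
- A centered $\ell$-Lipschitz function of a standard normal vector has moment generating function at most $e^{\ell^2s^2/2}$.
- The operator norm satisfies $E\|\Gamma\|\le\sqrt N+\sqrt n$.

For $n\ge3$, they give
$$E\left[\sup_{|w|=1}\Delta(\Gamma w)\right]\le e_N+\sqrt{\frac{2n\ln(3/\delta)}N}+2\delta.$$
Since $n/N\to0$ and $\delta$ is arbitrary, the left side tends to 0. Fix realizations of $\Gamma$, with nonzero rows, for which the supremum, denoted $\omega_n$, tends to 0.

Let $Z$ be a uniformly chosen row multiplied by an independent random sign. Then $Z$ is centered and takes at most $2N$ values. Each $w\cdot Z$ with $|w|=1$ can be coupled with a standard normal variable at $L^2$ distance at most $\omega_n$. Averaging over $w$ gives $E|Z|\,E|\Theta_1|\to\sqrt{2/\pi}$, and hence $E|Z|/\sqrt n\to1$.

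*Step 2: a member of the ambiguity set.* Fix $p\in(0,1]$ and $0<h<H_\kappa(p)/p$. Thus $h^2p<1$ and $h^2p\,k(p)<\kappa$. Let $X_0=h\xi Z$, where $\xi$ is an independent Bernoulli$(p)$ variable. The coupling in Step 1, Lemma 3.1, and the properties of $\nu$ give, for every unit $w$,
$$\|w\cdot X_0\|_2\le h\sqrt p\,(1+\omega_n),\qquad \nu(w\cdot X_0)\le h\sqrt p\left(\sqrt{k(p)}+\omega_n\right).$$
For some fixed $\epsilon>0$ and all large $n$, the covariance $\Sigma_0$ of $X_0$ therefore satisfies $\Sigma_0\preceq I$, and $\nu(w\cdot X_0)\le\sqrt\kappa-\epsilon$.

Since $E[R^{-2}]=\infty$, there is a constant $b$ such that $S_0=\min\{\epsilon/R,b\}$ has $E[S_0^2]=1$. Lemma 2.1(a) gives $\nu(S_0G_1)\le\epsilon$. With $(R,G)$ independent of $X_0$, put
$$X=X_0+S_0(I-\Sigma_0)^{1/2}G.$$
Then $X\in\mathcal D_n(\kappa)$ and $X_0\le_{cx}X$.

*Step 3: the test cost.* Let $u_i$ be the directions of the values of $Z$. For $t\ge0$, put
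$$C(x)=\left(n^{-1/2}\max_iu_i\cdot x-t\right)^+.$$
Considering only the event $\xi=1$ gives
$$E[C(X)]\ge E[C(X_0)]\ge p\left(h\,E|Z|/\sqrt n-t\right)=p(h-t)+o(1).$$
Let $B_n=a_n\max_iu_i\cdot\Theta$, with $\Theta$ independent of $Y_n$. By (A.1),
$$E[C(X)]\le E[(\sigma_nB_n-t)^+]\le E[(\sigma_n-t)^+]+E[\sigma_n]\,E[(B_n-1)^+].$$
The spherical cap bound $P(\Theta_1>y)\le e^{-ny^2/2}$ for $y\ge0$ [1, Lemma 2.2] gives $P(B_n>s)\le2Nn^{-s^2}$ for $s\ge0$. Since $N=n^{1+o(1)}$, we have $E[(B_n-1)^+]\to0$. Therefore
$$\liminf E[(\sigma_n-t)^+]\ge ph-pt.$$
Let $h$ increase to $H_\kappa(p)/p$, and take the supremum over $p$. By (2), the right side becomes $E[(S_\kappa-t)^+]$. ∎

### A.9 Proof of Theorem 4.4

Both $\Theta\cdot Y_n$ and $S_\kappa G_1$ are symmetric. The loss function of a symmetric variable satisfies $L(-z)=z+L(z)$, so we may assume $z\ge0$. The expectation in the theorem equals
$$E[(\sigma_n\sqrt n\,\Theta_1-z)^+].$$
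If its lower limit is infinite, there is nothing to prove. Otherwise, pass to a subsequence that attains the lower limit. The expectation is at least $E[\sigma_n]\sqrt n\,E[\Theta_1^+]-z$, so $E[\sigma_n]$ is bounded on this subsequence.

Represent $\Theta$ as $G/|G|$, with $G$ independent of $Y_n$. Then $E|\sqrt n\,\Theta_1-G_1|\to0$, so the expectation equals
$$E[(\sigma_nG_1-z)^+]+o(1)=\int_0^\infty g\,E[(\sigma_n-z/g)^+]\,\phi(g)\,dg+o(1).$$
By Lemma 4.3 and Fatou's lemma, the lower limit is at least $E[(S_\kappa G_1-z)^+]=L_*^\kappa(z)$. ∎

### A.10 Proof of Theorem 4.5

*The limit.* Let $b_*=\sup_{0<p\le1}H_\kappa(p)/J(p)$, which is finite by Lemma 2.2. Lemma 2.1(a) gives $W_\kappa\le_{cx}b_*T$. Theorem 4.2 then shows that $b_n=\sqrt{K_n(\kappa)}/a_n$ satisfies $\limsup b_n\le b_*$.

Suppose that $b_n\to b$ along a subsequence, and take $Y_n=\sqrt{K_n(\kappa)}\,T$. Then $\sigma_n=b_n|G|/(\sqrt n\,R)$ converges to $b/R$ in $L^1$. Lemma 4.3 gives
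$$E[(b/R-t)^+]\ge E[(S_\kappa-t)^+]\qquad(t\ge0).$$
Both variables are nonnegative, so the inequality extends to $t<0$. By (2), $bJ\ge H_\kappa$, that is, $b\ge b_*$. Hence $b_n\to b_*$ and $K_n(\kappa)\sim b_*^2\,n/(2\ln n)$, as claimed.

*The three ranges.* Write
$$\chi(p)=\frac{H_\kappa(p)^2}{2J(p)^2}=\frac p{2J(p)^2}\min\left\{1,\frac\kappa{k(p)}\right\}.$$
By Lemmas 2.2 and 3.1, $\chi$ extends continuously to $[0,1]$, with
$$\chi(0)=\min\left\{\frac14,\frac\kappa{4\gamma}\right\},\qquad\chi(1)=\min\left\{\frac1\pi,\frac\kappa2\right\},$$
and
$$\chi(p)\le\min\left\{\frac1{4(1-\beta p)},\frac\kappa{4\gamma}\right\}.$$
Note that $1/(4(1-\beta p))\le1/\pi$, with equality only at $p=1$.

- If $\kappa\le\gamma$, the maximum of $\chi$ is $\chi(0)=\kappa/(4\gamma)$.
- If $\kappa\ge2/\pi$, the maximum is $\chi(1)=1/\pi$.
- If $\gamma<\kappa<2/\pi$, then $\chi(0)=1/4$ and $\chi<1/\pi$ on the compact interval $[0,1]$. Hence $1/4\le c(\kappa)<1/\pi$.

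*The rate for $\kappa=1$.* Theorem 4.2 with $b_*^2=2/\pi$ gives the upper estimate. Proposition 2.3 and $m_{n+1}^2\le2\ln(n+1)$ give
$$K_n(1)\ge\frac{n^2}{\pi(n+1)\ln(n+1)},$$
which implies the lower estimate. ∎

### A.11 Proof of Corollary 5.1

By homogeneity, $E[C(W_\kappa)]=H_\kappa(1)E[C(G)]$, and $H_\kappa(1)=\min\{1,\sqrt{\pi\kappa/2}\}$. Theorem 4.2 gives the upper bound, uniformly in $C$ and $X$.

For the lower bound, use the construction in Section A.8 with $p=1$, and take $C(x)=\max_iu_i\cdot x$. This cost is nonnegative because the set of directions is symmetric. We have
$$E[C(X)]\ge(h-o(1))\sqrt n,\qquad E[C(G)]\le\sqrt{2\ln(2N)}=(1+o(1))\sqrt{2\ln n}.$$
Letting $h$ increase to $H_\kappa(1)$ completes the proof. ∎
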